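# Sharp limits on model-robust inference with linear mixed models in cluster-randomized experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear mixed models with sandwich standard errors are regarded as model-robust for cluster-randomized experiments. The supporting theorems assume that the population likelihood equations have a unique solution. We determine how much of the guarantee survives without this condition. We study the random-intercept model fitted by global maximum likelihood, under 1:1 randomization, arm-specific random sampling, bounded observed cluster sizes, and fourth-moment and non-degeneracy conditions. With a common cluster size $n\ge3$ and $p$ individual-level covariates, the worst-case limiting coverage of a one-sided 97.5% interval is exactly $0.975^{p+1}$. This value is approached by fixed, bounded distributions in which treatment changes no cluster's mean outcome. We also find the exact worst case under a cap on the fitted intracluster correlation. Without covariates, the usual interval is uniformly valid when observed cluster sizes have the same distribution in both arms. When the two size distributions may differ and sizes are at most $n$, the smallest uniformly valid asymptotic critical value is $\{1+o(1)\}(2\log\log n)^{1/2}$. Finally, a tempered estimate of the intracluster correlation restores uniform validity, at no first-order cost when the population likelihood has a unique maximizer.

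## 1 Introduction

The linear mixed model with a random intercept is a standard tool for cluster-randomized experiments. Its assumptions are rarely believed literally, so its use rests on robustness results. Wang et al. (2021) proved that the estimated treatment coefficient is consistent and asymptotically normal however the working model is misspecified. Wang et al. (2024, Theorem 2) extended this conclusion to source populations of varying size and to enrollment that depends on the treatment arm.

Both results require the population likelihood equations to have a unique solution. This is regularity condition 3 in the supplement of Wang et al. (2024). For least squares it only excludes collinearity. For a mixed model it restricts the outcome distribution, because several values of the intracluster correlation can fit equally well. Each gives a consistent estimator and a valid Wald statistic. Maximum likelihood then chooses among these statistics using the same data, and the choice can favor the largest.

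In this article, we find how large the resulting error can be. Throughout, we assume 1:1 randomization, the arm-specific random sampling of Wang et al. (2024), bounded observed cluster sizes, and uniform fourth-moment and non-degeneracy conditions. We obtain three results.

First, for a common cluster size $n\ge3$ and $p$ individual-level covariates, we compute the exact worst-case one-sided error. It equals the error of an analyst who runs $p+1$ independent tests and reports the most favorable. Under a cap on the fitted intracluster correlation, the independent tests are replaced by $p+1$ values of an explicit stationary Gaussian process. This yields a small bound, free of $p$, for moderate design effects.

Second, we show that arm-specific sampling causes a failure of its own. Without covariates, inference is uniformly valid if the two arms share a cluster size distribution. If they need not, no fixed critical value is uniformly valid for all cluster sizes, and we find the sharp rate at which it must grow.

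Third, we remove the uniqueness condition by changing only the estimator of the intracluster correlation. This result allows covariates and unequal cluster sizes together.

Several lines of earlier work are related. Multiple maxima of variance component likelihoods have long been known (Maddala, 1971; Breusch, 1987; Henn and Hodges, 2014), and Gross et al. (2012) counted critical points algebraically. These papers concern the likelihood surface, whereas our question is the distribution of the Wald statistic at the selected maximum. Other robustness results for cluster-randomized experiments address least squares (Su and Ding, 2021; Gao and Ding, 2026) or informative cluster sizes (Lee et al., 2026). Ekvall and Bottai (2025) studied uniform score-based inference when the mixed model holds. Data-driven selection is known to invalidate Wald intervals (Leeb and Pötscher, 2005), and bounding its effect by a maximum of statistics follows Davies (1977) and Berk et al. (2013). Such bounds protect against an arbitrary selection rule. Our main finding is that ordinary maximum likelihood, in one pre-specified model for a randomized experiment, comes arbitrarily close to attaining them. We are not aware of an earlier determination of its worst-case error.

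Section 2 gives the framework. Section 3 presents the two sharp bounds, and Section 4 presents the modified estimator. Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Notation, estimand, and assumptions

There are $m$ clusters, and we suppress the cluster index. A cluster has $N$ individuals, a treatment $A\in\{0,1\}$, and cluster-level covariates $C\in\mathbb R^q$. Individual $j$ has covariates $X_j\in\mathbb R^p$ and potential outcomes $Y_j(1),Y_j(0)$. Under treatment $a$, we would observe $M(a)\in\{1,\dots,N\}$ individuals, and $M=M(A)$. The estimand is the cluster-average treatment effect
$$
\Delta=\mu(1)-\mu(0),\qquad \mu(a)=E\Big\{N^{-1}\sum_{j=1}^N Y_j(a)\Big\}.
$$
In our counterexamples $N$ is constant, so they apply equally to the individual-average effect.

**Assumption 1** (Cluster randomization). Clusters are independent and identically distributed. The treatment is independent of all other baseline and potential variables, and $pr(A=1)=1/2$.

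**Assumption 2** (Arm-specific random sampling). For each $a$, $M(a)$ is independent of $\{N,C,X,Y(a)\}$. Given these variables and $M(a)$, the observed individuals are a simple random sample of size $M(a)$.

Assumption 2 is Assumption 4 of Wang et al. (2024). Let $L_j=(X_j^\top,C^\top)^\top$. From now on, sums over $j$ and bars denote sums and averages over observed individuals. The two assumptions imply
$$
E(\bar Y\mid A,M)=\mu(A),\qquad E(\bar L\mid A,M)=E(\bar L).\tag{1}
$$

The working model regresses $Y_j$ on $U_j=(1,A,L_j^\top)^\top$ with coefficient $\alpha=(\alpha_0,\alpha_A,\beta^\top)^\top$. It has a normal random intercept with variance $\tau^2$ and normal errors with variance $\sigma^2$. Let $t=\tau^2/\sigma^2\ge0$, so that the intracluster correlation is $\rho=t/(1+t)$. Define
$$
r_j(\alpha)=Y_j-U_j^\top\alpha,\qquad w_t=\frac{M}{1+Mt},\qquad Q(t,\alpha)=\sum_j\{r_j(\alpha)-\bar r(\alpha)\}^2+w_t\,\bar r(\alpha)^2 .
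$$
Write $\mathbb P_m$ for the average over clusters and $\mathbb G_m=m^{1/2}(\mathbb P_m-E)$. Let $\hat\alpha(t)$ minimize $\mathbb P_mQ(t,\alpha)$, with minimum $\hat R(t)$. Up to a constant, $-2/m$ times the profile log-likelihood is
$$
\hat\ell(t)=\mathbb P_m(M)\log\hat R(t)+\mathbb P_m\log(1+Mt).
$$
Let $\hat t$ be a global minimizer of $\hat\ell$, and put $\hat\Delta(t)=\hat\alpha_A(t)$. Then $\hat\Delta(\hat t)$ is the mixed-model g-computation estimator of Wang et al. (2024) for $\Delta$. The plug-in version of their influence function, and the corresponding Wald statistic, are
$$
\hat\psi_t=\sum_{a=0}^1\frac{(2a-1)I(A=a)\,w_t}{\mathbb P_m\{I(A=a)w_t\}}\,\bar r\{\hat\alpha(t)\},\qquad T(t)=\frac{m^{1/2}\{\hat\Delta(t)-\Delta\}}{(\mathbb P_m\hat\psi_t^2)^{1/2}}.
$$
We write $T=T(\hat t)$. The lower confidence limit with critical value $z$ misses $\Delta$ exactly when $T>z$. Replacing $\mathbb P_m$ by $E$ defines the population quantities $\alpha(t)$, $R(t)$, $\ell(t)$ and $\psi_t$.

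A family $\mathcal P$ of distributions with given $p$ and $q$ is called *regular* if its members satisfy Assumptions 1–2 and, for common constants $n$ and $c_0>0$:

- **(R1)** $M\le n$ and $E\sum_j(Y_j^4+\|L_j\|^4)\le1/c_0$.
- **(R2)** The eigenvalues of $E\sum_jU_jU_j^\top$ are at least $c_0$.
- **(R3)** With $V_j=(Y_j,X_j^\top)^\top$, the eigenvalues of $E\sum_j(V_j-\bar V)(V_j-\bar V)^\top$ are at least $c_0$. Also, $\inf_\alpha E\{\bar r(\alpha)^2\}\ge c_0$.

A single distribution is regular if it forms a regular family. These conditions exclude heavy tails, collinearity and perfect fits. They do not restrict the number of minimizers of $\ell$.

## 3 Worst-case error of mixed-model inference

### 3.1 Covariate adjustment with equal cluster sizes

Let $G_n$ be the centered stationary Gaussian process on $\mathbb R$ with unit variance and
$$
\mathrm{cov}\{G_n(0),G_n(h)\}=\frac{n\sinh\{h/(2n)\}}{\sinh(h/2)}.
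$$
Its spectral density follows from (3) below. For $\Lambda\in(1,\infty]$, define
$$
e(z;n,p,\Lambda)=\sup_{h_0,\dots,h_p\in[0,\log\Lambda)}pr\Big\{\max_{0\le k\le p}G_n(h_k)>z\Big\}.
$$
When $M=n$, let $\hat\lambda=1+n\hat t$. This is the fitted design effect $1+(n-1)\hat\rho$ divided by $1-\hat\rho$.

**Theorem 1.** *Fix $n\ge3$, $p\ge0$, $z\in\mathbb R$ and $\Lambda\in(1,\infty]$.*

*(a) Every regular family with $M=n$, $p$ individual-level covariates and any fixed number of cluster-level covariates satisfies*
$$
\limsup_{m\to\infty}\ \sup_{P\in\mathcal P}\ pr(T>z,\ \hat\lambda\le\Lambda)\le e(z;n,p,\Lambda).
$$

*(b) For every $\epsilon>0$, there is a regular distribution, not depending on $m$, such that*
$$
\liminf_{m\to\infty}\ pr(T>z,\ \hat\lambda\le\Lambda)\ge e(z;n,p,\Lambda)-\epsilon .
$$
*It has $N=M=n$, $q=0$, bounded outcomes and $p$ bounded individual-level covariates, and $\sum_jY_j(1)=\sum_jY_j(0)$ in every cluster.*

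Part (a) rests on a rigidity property. If two positive values of $t$ both minimize $\ell$, the correlation between their Wald statistics is determined by those values and $n$ alone. Part (b) uses the freedom left in the higher moments. We choose them so that the random part of the log-likelihood at each mode is, apart from a term common to all modes, nearly proportional to that mode's Wald statistic. The likelihood then selects a nearly largest statistic.

**Corollary 1.** *Let $\Phi$ be the standard normal distribution function.*

*(a) $e(z;n,p,\infty)=1-\Phi(z)^{p+1}$.*

*(b) For every $p$, $\ e(z;n,p,\Lambda)\le1-\Phi(z)+(4\sqrt3\,\pi)^{-1}e^{-z^2/2}\log\Lambda$.*

In the setting of Theorem 1, the worst-case limiting coverage of a one-sided 97.5% interval is therefore $0.975^{p+1}$. This is about $0.95$ with one covariate and $0.72$ with twelve, and it tends to zero as $p$ grows. The two-sided 95% interval is contained in the one-sided interval, so its worst-case coverage is no larger.

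Approaching these values requires widely separated modes, and Corollary 1(b) limits the error otherwise. With $z=1.96$ and $\Lambda=10$, the joint probability in Theorem 1(a) is asymptotically below $0.041$, against the nominal $0.025$, for any fixed number of covariates. For clusters of 100 individuals, this cap allows fitted intracluster correlations up to $0.08$.

**Remark 1.** Augmentation does not remove the selection effect. Suppose that $N=M=n$, and that the augmented estimator in Section 4.2 of Wang et al. (2024) uses the mixed model as its outcome regression and the known probability $1/2$ as its treatment model. The fitted residuals sum to zero in each arm, so that estimator equals $\hat\Delta(\hat t)$.

### 3.2 Arm-specific sampling without covariates

With equal cluster sizes and $p=0$, Theorem 1 gives the nominal error. We next let the sizes vary.

**Theorem 2.** *Suppose that $p=q=0$.*

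*(a) If $M(1)$ and $M(0)$ have the same distribution under each member of a regular family, then $\sup_{P\in\mathcal P}|pr(T\le z)-\Phi(z)|\to0$ for every $z$.*

*(b) Every regular family with $M\le n$ satisfies*
$$
\limsup_{m\to\infty}\ \sup_{P\in\mathcal P}\ pr(T>z)\le1-\Phi(z)+\frac{\log n}{2\pi}\,e^{-z^2/2}.
$$

*(c) For every $\epsilon\in(0,1)$ and all sufficiently large $n$, there is a regular family with uniformly bounded outcomes, $\Delta=0$ and constant $N=M(1)\le n$ such that*
$$
\limsup_{m\to\infty}\ \sup_{P\in\mathcal P}\ pr\big\{T>(1-\epsilon)(2\log\log n)^{1/2}\big\}\ge1-\epsilon .
$$

Fix any error level in $(0,1)$, and consider the smallest critical value that controls it asymptotically and uniformly in every regular family with $p=q=0$ and $M\le n$. By (b) and (c), this value is $\{1+o(1)\}(2\log\log n)^{1/2}$ as $n\to\infty$. By (a), the failure requires enrollment to depend on the treatment arm.

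In the construction for (c), treated clusters are fully enrolled, while control enrollment ranges over many orders of magnitude. Each order of magnitude produces a mode of the likelihood. A similar accumulation of nearly independent scales drives the divergence of the mixture likelihood ratio in Hartigan (1985). Unlike in Theorem 1(b), the unfavorable distribution changes with $m$, within one fixed regular family.

**Remark 2.** Theorems 1 and 2 also hold for restricted maximum likelihood. Up to a constant, its criterion differs from $\hat\ell(t)$ by $m^{-1}\{\log\det\hat H(t)-(p+q+2)\log\hat R(t)\}$, where $\hat H(t)$ is the Hessian of $\mathbb P_mQ(t,\cdot)$. Since $\hat H(0)/(1+nt)\preceq\hat H(t)\preceq\hat H(0)$, the difference is $O_p(m^{-1})\{1+\log(1+nt)\}$ uniformly in $t$. This does not affect Lemma 1 below, which contains all that these proofs use about the sample criterion.

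## 4 Uniformly valid inference

The errors above arise because fluctuations of order $m^{-1/2}$ in $\hat\ell$ decide which mode is used. We remove their influence by averaging over a tempered likelihood. Choose $\kappa_m\to\infty$ with $\kappa_m=o(m^{1/2})$, and set
$$
\tilde\rho=\frac{\int_0^1\rho\,\exp[-\kappa_m\hat\ell\{\rho/(1-\rho)\}]\,d\rho}{\int_0^1\exp[-\kappa_m\hat\ell\{\rho/(1-\rho)\}]\,d\rho},\qquad \tilde t=\frac{\tilde\rho}{1-\tilde\rho}.\tag{2}
$$
This is a quasi-posterior mean in the sense of Chernozhukov and Hong (2003), with a much flatter weight than the likelihood itself, which corresponds to $\kappa_m=m/2$. We then use $\hat\Delta(\tilde t)$ with the same variance formula and normal critical values.

**Theorem 3.** *(a) For every regular family and every $z$,*
$$
\sup_{P\in\mathcal P}|pr\{T(\tilde t)\le z\}-\Phi(z)|\to0 .
$$

*(b) Under any fixed regular distribution for which $\ell$ has a unique minimizer, $\hat\Delta(\tilde t)-\hat\Delta(\hat t)=o_p(m^{-1/2})$, and the ratio of the two variance estimates converges to one in probability.*

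Thus the modified procedure is model-robust without any uniqueness condition. When the population maximizer is unique, it agrees to first order with the usual analysis.

## 5 Concluding remarks

Our results do not contradict Theorem 2 of Wang et al. (2024). They show that its uniqueness condition cannot be dropped for maximum likelihood, measure the loss from dropping it, and show that a small change to the estimator makes it unnecessary.

The extremal distributions are deliberately constructed, and we make no claim about how often trials resemble them. Corollary 1(b) is reassuring for equal-sized clusters with moderate design effects. With equal sizes, one can also add the cluster means of the covariates to the model (Mundlak, 1978), which makes $\hat\Delta(t)$ free of $t$. That remedy does not address Theorem 2(c), where there are no covariates.

Several questions remain open. Our exact formula is one-sided, and its lower bound requires $n\ge3$. We have not determined the worst case when covariates and unequal sizes occur together, or when software stops at a local maximum. All results are asymptotic in $m$, and the choice of $\kappa_m$ for small trials needs further study.

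## Supplementary material

### A Standard results

We use the following facts.

*Slepian's inequality* (Slepian, 1962). If $Z$ and $Z'$ are centered Gaussian vectors with unit variances and $E(Z_jZ_k)\ge E(Z'_jZ'_k)$ for all $j,k$, then $pr(\max_kZ_k>z)\le pr(\max_kZ_k'>z)$.

*Rice's bound* (Davies, 1977). A centered, unit-variance Gaussian process $Z$ with continuously differentiable paths on a compact interval satisfies
$$
pr(\sup Z>z)\le1-\Phi(z)+(2\pi)^{-1}e^{-z^2/2}\int\mathrm{var}\{dZ(t)/dt\}^{1/2}\,dt .
$$

*The Poincaré–Miranda theorem* (Miranda, 1940). A continuous map from a box in $\mathbb R^K$ to $\mathbb R^K$ has a zero if, for each $k$, its $k$th component is positive on the face where the $k$th coordinate is smallest and negative on the opposite face.

*Two classical integrals* (Gradshteyn and Ryzhik, 2007). For $0<\theta<1$ and $x>0$,
$$
\Gamma_\theta(h):=\frac{\sinh(\theta h/2)}{\sinh(h/2)}=\int_{\mathbb R}\cos(\omega h)f_\theta(\omega)\,d\omega,\qquad f_\theta(\omega)=\frac{\sin\pi\theta}{\cosh2\pi\omega+\cos\pi\theta},\tag{3}
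$$
with $\Gamma_\theta(0)=\theta$, and
$$
x^\theta=\int_0^\infty\frac{x}{x+s}\,\nu(ds),\qquad\nu(ds)=\frac{\sin\pi\theta}{\pi}s^{\theta-1}ds.\tag{4}
$$

### B Proofs

#### B.1 Lemmas

To prove uniform statements, we draw the $m$ clusters from an arbitrary sequence $P_m$ in a regular family and pass to subsequences. A subscript $m$ marks population quantities under $P_m$.

**Lemma 1.** *(a) There is $\bar t<\infty$ such that $\ell_m(t)\ge\ell_m(0)+2$ for all $t\ge\bar t$ and all $m$. With probability tending to one, the same holds for $\hat\ell$.*

*(b) Uniformly for $t$ in bounded intervals,*
$$
m^{1/2}\{\hat\ell(t)-\ell_m(t)\}=S_m(t)+o_p(1),\qquad m^{1/2}\{\hat\Delta(t)-\Delta_m\}=\mathbb G_m\psi_{m,t}+o_p(1),
$$
*and $\mathbb P_m\hat\psi_t^2=E\psi_{m,t}^2+o_p(1)$, where*
$$
S_m(t)=\mathbb G_m\Big[M\log R_m(t)+\log(1+Mt)+\frac{E(M)}{R_m(t)}Q\{t,\alpha_m(t)\}\Big].
$$
*On such intervals, $E\psi_{m,t}^2$ is bounded away from zero, and $S_m(t)$, $\mathbb G_m\psi_{m,t}$ and their derivatives in $t$ are uniformly $O_p(1)$.*

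*(c) Every subsequence has a further subsequence along which the observed-data distribution converges weakly, with its first two moments, to a limit satisfying (1) and (R1)–(R3). Let $\ell$ and $\psi_t$ refer to this limit. Then the distance from $\hat t$ to $\arg\min\ell$ is $o_p(1)$. Also, $T(\cdot)$ converges weakly in the uniform norm on bounded intervals to a smooth centered Gaussian process $Z$ with covariance $\mathrm{corr}(\psi_s,\psi_t)$.*

*Proof.* Let $\vartheta$ collect the moments of order at most two of the observed data on each event $\{A=a,M=k\}$. By (R1), this finite vector is bounded, and its empirical version satisfies $\hat\vartheta-\vartheta=O_p(m^{-1/2})$.

(a) By (R3), $R_m(t)\ge c_0$ for all $t$. Hence
$$
\ell_m(t)-\ell_m(0)\ge\log(1+t)-n\log\{R_m(0)/c_0\},
$$
and $R_m(0)$ is bounded. With probability tending to one, the empirical matrix in (R3) has eigenvalues at least $c_0/2$ and $\hat R(0)$ is below a fixed constant. The same argument then applies to $\hat\ell$.

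(b) The Hessian of $EQ(t,\cdot)$ is at least that of $EQ(0,\cdot)$ divided by $1+nt$, and $w_t\ge1/(1+t)$. By (R2) and (R3), the quantities $\alpha(t)$, $R(t)$, $\ell(t)$ and $E\psi_t^2$ are therefore smooth functions of $(t,\vartheta)$ on a neighborhood of the relevant compact set. Their estimates are the same functions of $(t,\hat\vartheta)$. A Taylor expansion gives the statements on $\hat\ell$ and $\mathbb P_m\hat\psi_t^2$. The variation of $\hat\alpha(t)$ makes no first-order contribution to $\hat R(t)$ because $\alpha_m(t)$ is a minimizer. The lower bound on $E\psi_{m,t}^2$ follows from (R3).

By (1), the population normal equations for $\alpha_0$ and $\alpha_A$ give $E[\bar r\{\alpha_m(t)\}\mid A,M]=0$ and $\alpha_{m,A}(t)=\Delta_m$. Let $\hat d_t(V)$ be the difference between the $w_t$-weighted sample means of $V$ in the two arms. The sample normal equations give $\hat d_t[\bar r\{\hat\alpha(t)\}]=0$, so
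$$
\hat\Delta(t)-\Delta_m=\hat d_t[\bar r\{\alpha_m(t)\}]-\{\hat\beta(t)-\beta_m(t)\}^\top\hat d_t(\bar L).
$$
By (1), the last product is $O_p(m^{-1})$. Replacing the denominators in the first term by their expectations gives the expansion of $\hat\Delta(t)$. Both empirical processes are linear in $m^{1/2}(\hat\vartheta-\vartheta)$, with coefficients that are bounded together with their derivatives. This proves the last statement.

(c) Condition (R1) gives tightness and uniform integrability of second moments, so (1) and (R1)–(R3) pass to a subsequential limit. Then $\ell_m\to\ell$ locally uniformly, and (a) and (b) give the claim about $\hat t$. The process $\mathbb G_m\psi_{m,t}$ is a linear combination of the vectors $\mathbb G_m\{I(A=a,M=k)(1,\bar Y,\bar L^\top)\}$, with smooth coefficients that converge locally uniformly. Lyapunov's central limit theorem completes the proof. ∎

For equal cluster sizes $M=n$, put
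$$
\theta=1/n,\qquad x=(1+nt)^{-1}\in(0,1],\qquad h=-\log x,
$$
and regard $R$ as a function of $x$. Then $\ell=n\log R(x)-\log x$, and $G_n$ has covariance function $n\Gamma_\theta$.

**Lemma 2.** *Suppose that $M=n$ and that (1) and (R1)–(R3) hold. Then $\ell$ has at most $p+1$ global minimizers, and any two of them satisfy $\mathrm{corr}(\psi_{t_j},\psi_{t_k})\ge n\Gamma_\theta(h_j-h_k)$.*

*Proof.* The first claim is a degree count of the kind used by Gross et al. (2012). The quadratic form $EQ(t,\alpha)$ has matrix $\mathbf W+x\mathbf B$, where $\mathbf W$ and $\mathbf B$ are the within- and between-cluster second-moment matrices of $(Y,1,A,X,C)$. The $q+2$ rows of $\mathbf W$ for $(1,A,C)$ vanish. The Schur complement formula writes $R(x)$ as a ratio of two determinants, each divisible by $x^{q+2}$. Thus $R=F/H$ for polynomials of degrees at most $p+1$ and $p$.

Every interior critical point of $\ell$ is a root of $nx(F'H-FH')-FH$. This polynomial has degree at most $2p+1$, and it is nonzero because $\ell\to\infty$ as $x\to0$. Among any $K$ global minimizers, at least $K-1$ are interior, and Rolle's theorem gives $K-1$ further critical points between them. Hence $2K-2\le2p+1$, so $K\le p+1$.

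For the second claim, let $r_k\in\mathbb R^n$ be the residual vector at $\alpha(t_k)$. Put $B_{jk}=nE(\bar r_j\bar r_k)$ and $W_{jk}=E(r_j^\top r_k)-B_{jk}$. The difference $r_j-r_k$ is a linear combination of regressors, so the normal equations at $t_k$ give
$$
W_{jk}+x_kB_{jk}=R(x_k).
$$
Global minimality means that, for some $R_*>0$, we have $R(x)\ge R_*x^\theta$ on $(0,1]$, with equality at every $x_k$. Interchanging $j$ and $k$ in the last display and subtracting gives
$$
B_{jk}=R_*\frac{x_j^\theta-x_k^\theta}{x_j-x_k}=R_*(x_jx_k)^{(\theta-1)/2}\,\Gamma_\theta(h_j-h_k)>0\qquad(j\ne k).
$$
Moreover, $W_{kk}+xB_{kk}\ge R(x)\ge R_*x^\theta$, with equality at $x_k$. Comparing left derivatives gives $B_{kk}\le R_*\theta x_k^{\theta-1}$, with equality if $x_k<1$. Since $\psi_{t_k}=2(2A-1)\bar r_k$, the correlation is $B_{jk}/(B_{jj}B_{kk})^{1/2}$, and the claim follows. ∎

The next lemma is a converse. Its matrices are the Loewner matrices of power functions, up to diagonal scaling. Their connection with (3) is classical (Bhatia and Parthasarathy, 2000).

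**Lemma 3.** *For distinct $x_k=e^{-h_k}$, $k=0,\dots,p$, define*
$$
B_{jk}=(x_jx_k)^{(\theta-1)/2}\,\Gamma_\theta(h_j-h_k),\qquad W_{jk}=(x_jx_k)^{\theta/2}\,\Gamma_{1-\theta}(h_j-h_k).
$$
*Both matrices are positive definite. If $x>0$ and $\sum_kc_k=1$, then $c^\top(W+xB)c\ge x^\theta$. Equality holds exactly when, for some $k$, $x=x_k$ and $c$ is the $k$th unit vector.*

*Proof.* The entry $B_{jk}$ is the divided difference of $x^\theta$ at $x_j,x_k$, and $W_{jk}=x_k^\theta-x_kB_{jk}$. By (4),
$$
B_{jk}=\int\frac{s\,\nu(ds)}{(x_j+s)(x_k+s)},\qquad W_{jk}=\int\frac{x_jx_k\,\nu(ds)}{(x_j+s)(x_k+s)}.
$$
These are Gram matrices of linearly independent functions. With $g(s)=\sum_kc_kx_k/(x_k+s)$, completing the square gives
$$
c^\top(W+xB)c=\int\Big\{g^2+\frac xs(1-g)^2\Big\}d\nu=x^\theta+\int\frac{x+s}{s}\Big(g-\frac{x}{x+s}\Big)^2d\nu .
$$
Equality requires $g(s)=x/(x+s)$ for all $s>0$. Comparing poles finishes the proof. ∎

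#### B.2 Proof of Theorem 1 and Corollary 1

The probability defining $e(z;n,p,\Lambda)$ is continuous in $(h_0,\dots,h_p)$, because a maximum of finitely many standard normal variables has no atoms. The supremum is thus unchanged if we include a finite endpoint $\log\Lambda$, or restrict to distinct rational points of $(0,\log\Lambda)$.

*Proof of Theorem 1(a).* Take a subsequence and distributions that realize the limit superior, and apply Lemma 1(c). By Lemma 2, the limiting $\ell$ has at most $p+1$ minimizers. Let $\mathcal T$ contain those with $1+nt\le\Lambda$.

If $\mathcal T$ is empty, then $pr(\hat\lambda\le\Lambda)\to0$. Otherwise, on $\{\hat\lambda\le\Lambda\}$, the estimate $\hat t$ is within $o_p(1)$ of $\mathcal T$. The limit superior is then at most $pr\{\max_{t\in\mathcal T}Z(t)>z\}$. Lemma 2 and Slepian's inequality bound this by $e(z;n,p,\Lambda)$. ∎

*Proof of Theorem 1(b).* Fix distinct rational $h_0,\dots,h_p\in(0,\log\Lambda)$. They are integer multiples of some $h_*>0$. Put $x_k=e^{-h_k}$, $t_k=(e^{h_k}-1)/n$ and $R_k=x_k^\theta$. Let $f_*$ be the uniform density on $[-\pi/h_*,\pi/h_*]$, so that
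$$
\int\cos\{\omega(h_j-h_k)\}f_*(\omega)\,d\omega=I(j=k).
$$
Take $\eta>0$ small enough that $f_\theta-\eta f_*>0$, and then take $\delta>0$ small.

*Step 1: auxiliary variables.* We construct bounded variables $(u_k,v_k,v_k')$, $k=0,\dots,p$, with
$$
E(u_ju_k)=\Gamma_\theta(h_j-h_k),\qquad E(v_jv_k+v_j'v_k')=\Gamma_{1-\theta}(h_j-h_k).\tag{5}
$$
Each cluster has one of three equally likely types. The type and all variables drawn below are independent of $A$.

For type 1, draw $\omega$ with density $(f_\theta-\eta f_*)/(\theta-\eta)$, and independently draw $\phi$ uniformly on $[0,2\pi]$. With $s_k=\{6(\theta-\eta)-\delta^2/R_k\}^{1/2}$, set
$$
u_k=\frac{s_k\cos(\omega h_k+\phi)}{(1+\delta^2R_k)^{1/2}},\qquad v_k=s_k\sin(\omega h_k+\phi),\qquad v_k'=\delta R_k^{1/2}u_k-\delta R_k^{-1/2}(2A-1).
$$
Expanding the squares gives
$$
u_k^2+v_k^2+v_k'^2=6(\theta-\eta)-2\delta^2(2A-1)u_k.\tag{6}
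$$

For type 2, draw $\omega$ with density $(f_{1-\theta}-f_\theta)/(1-2\theta)$, which is positive because $\theta<1/2$. Set
$$
u_k=0,\qquad(v_k,v_k')=\{3(1-2\theta)\}^{1/2}(\cos\omega h_k,\ \sin\omega h_k).
$$

Let $\Sigma^u$ and $\Sigma^v$ be the two target matrices in (5) minus the contributions of types 1 and 2. At $\delta=0$, formula (3) shows that type 1 contributes $\Gamma_\theta(h_j-h_k)-\eta I(j=k)$ to each matrix. Type 2 contributes $(\Gamma_{1-\theta}-\Gamma_\theta)(h_j-h_k)$ to the second. Hence $\Sigma^u$ and $\Sigma^v$ both tend to $\eta$ times the identity as $\delta\to0$. For every admissible $\delta$, taking expectations in (6) gives
$$
\Sigma^u_{kk}+\Sigma^v_{kk}=1-2(\theta-\eta)-(1-2\theta)=2\eta.\tag{7}
$$

Any correlation matrix $(\varrho_{jk})$ with $\sum_{j<k}|\varrho_{jk}|\le1$ is realized by the mean-zero sign vector with mass function $2^{-p-1}(1+\sum_{j<k}\varrho_{jk}\xi_j\xi_k)$. Fix $\delta>0$ so small that both $\Sigma^u$ and $\Sigma^v$ have positive diagonals and such correlation matrices. Let $\xi$ and $\xi'$ be the corresponding sign vectors. For type 3, set
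$$
u_k=(3\Sigma^u_{kk})^{1/2}\xi_k,\qquad v_k=(3\Sigma^v_{kk})^{1/2}\xi_k',\qquad v_k'=0 .
$$
Now (5) holds exactly, and $E(u_k\mid A)=0$. The sum $u_k^2+v_k^2+v_k'^2$ equals $3(1-2\theta)$ on type 2 and, by (7), equals $6\eta$ on type 3. Neither value depends on $k$.

*Step 2: the experiment.* Since $n\ge3$, there are orthonormal $e_0,e_1,e_2\in\mathbb R^n$ with $e_0=n^{-1/2}(1,\dots,1)^\top$. Define
$$
r_k=R_k^{1/2}\big(x_k^{-1/2}u_ke_0+v_ke_1+v_k'e_2\big).
$$
Let the outcome vector be $r_0$, and let the vector of values of the $k$th covariate be $r_0-r_k$, for $k=1,\dots,p$. Setting $A=a$ defines the potential outcomes.

Treatment enters $r_k$ only through the term $-\delta(2A-1)e_2$ on type 1. This term is the same for all $k$, so the covariates do not depend on treatment. It is orthogonal to $e_0$, so treatment changes no cluster total. Assumptions 1–2 therefore hold with $N=M=n$ and $\Delta=0$.

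By (5), the between- and within-cluster moment matrices of $r_0,\dots,r_p$ are $B$ and $W$ of Lemma 3. Their positive definiteness and $E(\bar r_k\mid A)=0$ give (R2) and (R3). For every $\beta$, the optimal $\alpha_0$ and $\alpha_A$ are zero. As $\beta$ varies, the residual ranges over all $\sum_kc_kr_k$ with $\sum_kc_k=1$. By Lemma 3, $\ell\ge0$, with equality exactly at $t_0,\dots,t_p$. At $t_k$, the residual is $r_k$ and $R=R_k$.

*Step 3: the selected mode.* Define
$$
Z_k'=n^{1/2}\,\mathbb G_m\{(2A-1)u_kI(\text{type 1})\},\qquad Z_k''=n^{1/2}\,\mathbb G_m\{(2A-1)u_kI(\text{type 3})\}.
$$
By Lemma 1, $T(t_k)=Z_k'+Z_k''+o_p(1)$. By (5), these statistics converge jointly to $\{G_n(h_k)\}_{k=0}^p$. By (7), $E(Z_k''^2)\le2n\eta$.

We have $Q\{t_k,\alpha(t_k)\}/R_k=u_k^2+v_k^2+v_k'^2$. Equation (6) and the end of Step 1 then give
$$
S_m(t_k)=S_*-2n^{1/2}\delta^2Z_k',
$$
where $S_*$ does not depend on $k$. Let $t_J$ be the minimizer of $\ell$ nearest to $\hat t$. Then $\hat t-t_J=o_p(1)$, and so $pr(\hat\lambda\le\Lambda)\to1$. Since $\ell\ge0$ and $\ell(t_k)=0$, Lemma 1(b) gives
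$$
S_m(t_J)+o_p(1)\le m^{1/2}\hat\ell(\hat t)\le\min_kS_m(t_k)+o_p(1).
$$
Hence $Z_J'\ge\max_kZ_k'-o_p(1)$, and
$$
T\ge\max_kT(t_k)-2\max_k|Z_k''|-o_p(1).
$$
For any $\epsilon'>0$, Chebyshev's inequality yields
$$
\liminf_m pr(T>z,\hat\lambda\le\Lambda)\ge pr\{\max_kG_n(h_k)>z+3\epsilon'\}-2n(p+1)\eta/\epsilon'^2 .
$$
Choosing first the $h_k$, then $\epsilon'$, and then $\eta$ proves the claim. ∎

*Proof of Corollary 1.* The covariance $n\Gamma_\theta(h)$ is positive, so Slepian's inequality gives $e\le1-\Phi(z)^{p+1}$. It tends to zero as $|h|\to\infty$, so widely spaced $h_k$ approach this bound. This proves (a).

Near zero, $n\Gamma_\theta(h)=1-(1-n^{-2})h^2/24+O(h^4)$, so the derivative of $G_n$ has variance at most $1/12$. The paths are smooth because the spectral density decays exponentially. Rice's bound on $[0,\log\Lambda]$ proves (b). ∎

#### B.3 Proof of Theorem 2

Without covariates, (1) gives $\bar r\{\alpha(t)\}=\bar Y-\mu(A)$ for every $t$.

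*Proof of (a).* Here $A$ and $M$ are independent. Averaging the moment formulas for simple random sampling over the two arms gives constants $\sigma_*^2>0$ and $t_*\in\mathbb R$ with
$$
E\Big\{\sum_j(Y_j-\bar Y)^2\,\Big|\,M\Big\}=(M-1)\sigma_*^2,\qquad E[\{\bar Y-\mu(A)\}^2\mid M]=\sigma_*^2(t_*+1/M).
$$
Condition (R3) forces $E(M)>1$, also for the limits in Lemma 1(c). Thus $\sigma_*^2$ and $t_*$ converge with the moments, and the identities hold for those limits. They imply $R(t)=\sigma_*^2\{E(M)+(t_*-t)E(w_t)\}$. Using $\partial w_t/\partial t=-w_t^2$, we obtain
$$
\ell'(t)=\frac{\sigma_*^2\,(t-t_*)}{R(t)}\big[E(M)E(w_t^2)-\{E(w_t)\}^2\big].
$$
The bracket is positive, so $\max(t_*,0)$ is the unique minimizer. By Lemma 1(c), $T$ is asymptotically standard normal along every sequence in the family. ∎

*Proof of (b).* For a limit in Lemma 1(c), we have $\psi_t=2(2A-1)\{\bar Y-\mu(A)\}w_t/E(w_t\mid A)$. Hence
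$$
\frac{\partial\psi_t}{\partial t}=\psi_t\Big\{\frac{E(w_t^2\mid A)}{E(w_t\mid A)}-w_t\Big\}.
$$
Both terms in braces lie between $1/(1+t)$ and $n/(1+nt)$. The $L_2$ norm of the derivative of $\psi_t/\|\psi_t\|_2$ is at most $\|\partial\psi_t/\partial t\|_2/\|\psi_t\|_2$. Therefore
$$
\int_0^\infty\mathrm{var}\{dZ(t)/dt\}^{1/2}dt\le\int_0^\infty\Big(\frac n{1+nt}-\frac1{1+t}\Big)dt=\log n .
$$
With probability tending to one, $T\le\sup_{t\le\bar t}T(t)$. Lemma 1(c) and Rice's bound complete the proof. ∎

*Proof of (c).* Let $b$ be a large integer, fixed in Step 2 independently of $n$ and $\epsilon$. Put
$$
K=\lfloor(\log_bn)/2\rfloor,\qquad N=b^{2K},\qquad z=(1-\epsilon)(2\log\log n)^{1/2}.
$$

*Step 1: the family.* The index is $c=(c_1,\dots,c_K)\in[1/2,2]^K$. Set $M(1)=N$ and
$$
pr\{M(0)=1\}=\frac{b^{-K/2}}{D_c},\qquad pr\{M(0)=Nb^{-j}\}=\frac{c_j}{D_cNb^{-j}}\quad(j=1,\dots,K),
$$
where $D_c\ge b^{-K/2}$ is the normalizing constant. Then $E(w_t\mid A=0)=H_c(t)/D_c$, where
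$$
H_c(t)=\frac{b^{-K/2}}{1+t}+\sum_{j=1}^K\frac{c_j}{1+Ntb^{-j}}\le2K+1 .
$$
Let $Y(1)$ be a deterministic vector with zero sum and squared norm $s_c=2E(M)/(D_c\log b)$. Let $Y_j(0)=\zeta$ for all $j$, where $\zeta$ is independent of $M(0)$ and has the mean-zero distribution on the two roots of
$$
\zeta^2=1+\gamma\zeta .
$$
Thus $E(\zeta^2)=1$. We choose $\gamma>0$ in Step 3. For fixed $K$ and $\gamma$, the family is regular, its outcomes are uniformly bounded, and $\Delta=0$. We have $\alpha(t)=0$ and
$$
Q(t,0)=As_c+(1-A)w_t+\gamma(1-A)w_t\zeta,\qquad R_c(t)=\frac{s_c}2\Big\{1+\frac{H_c(t)\log b}{2E(M)}\Big\}.\tag{8}
$$
In particular, the population criterion $\ell_c$ does not depend on $\gamma$.

*Step 2: the population criterion.* Define
$$
F_c(y)=\log_b(1+y)+\sum_{j=1}^K\frac{c_j}{1+yb^{-j}},\qquad d_k=k+\sum_{j>k}c_j .
$$
Let $I_0=[0,b^{1/2}]$ and $I_k=[b^{k-1/2},b^{k+1/2}]$ for $1\le k\le K$. For $k\ge1$ and $|v|\le1/2$, summing geometric series gives
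$$
F_c(b^{k+v})=d_k+v+\frac{c_k}{1+b^v}+O(b^{-1/2}),
$$
uniformly in $K$, $k$ and $c$. The expression $v+c_k/(1+b^v)$ is at least $-1/20$ for $v\ge-1/20$, and at least $-b^{-1/20}/2$ for $-1/2\le v\le-1/20$. At $v=1/20$, it is at most $1/20+2b^{-1/20}$. On $I_0$, we have $F_c\ge d_0-O(b^{-1/2})$ and $F_c(0)=d_0$. We can thus fix $b$ so that, for all $K$ and $c$,
$$
\big|\min_{I_k}F_c-d_k\big|\le1/10\quad(0\le k\le K),\qquad F_c(y)\ge d_K+1/2\quad(y\ge b^{K+1/2}).\tag{9}
$$

By (8) and $2E(M)\ge N$, uniformly in $t\ge0$,
$$
\frac{2\ell_c(t)}{\log b}=\text{constant}+F_c(Nt)+E\log_b\{1+M(0)t\}+O(b^{-K/2}+K^2/N),\tag{10}
$$
where the constant does not depend on $t$. Let $t_+=b^{K+1/2}/N$. The expectation in (10) is nonnegative. For $t\le t_+$, it is at most
$$
t_+E\{M(0)\}\le(2K+1)b^{(1-K)/2}.
$$
For large $K$, the sum of the last two terms in (10) is therefore at least $-1/20$ everywhere, and at most $1/20$ on $[0,t_+]$. By (9), $\ell_c$ exceeds its minimum by a fixed amount on $(t_+,\infty)$. Lemma 1 then gives $pr(\hat t\le t_+)\to1$ along any sequence in the family.

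*Step 3: the sample criterion.* Here $\psi_t$ is a positive multiple of $-(1-A)w_t\zeta$. By Lemma 1(b) and (8), uniformly on $[0,t_+]$ and along any sequence of indices $c$,
$$
m^{1/2}\{\hat\ell(t)-\ell_c(t)\}=-\gamma\sigma_c(t)T(t)+V_m(t)+o_p(1),\qquad\sigma_c(t)=\frac{E(M)\,[E\{(1-A)w_t^2\}]^{1/2}}{R_c(t)}.\tag{11}
$$
The term $V_m(t)$ is $\mathbb G_m$ applied to a uniformly bounded function of $(A,M)$ that does not involve $\gamma$. Since $(A,M)$ takes $K+2$ values, $E\sup_{t\le t_+}|V_m(t)|\le v_0$ for some $v_0>0$ independent of $m$, $c$ and $\gamma$. By compactness, $\sigma_c(t)\ge\sigma_0>0$, also independently of $\gamma$.

Take $\gamma=4v_0/(\epsilon\sigma_0)$. Let $\mathcal E_m$ be the event that $\hat t\le t_+$ and that the sum of the last two terms in (11) is smaller than $\gamma\sigma_0$ in absolute value throughout $[0,t_+]$. By Markov's inequality, $\liminf_m pr(\mathcal E_m)\ge1-\epsilon/2$.

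*Step 4: balancing the modes.* Define
$$
g_c(t)=\ell_c(t)-m^{-1/2}\gamma(z+1)\sigma_c(t),\qquad g_{c,k}=\min_{Nt\in I_k}g_c(t).
$$
Each $g_{c,k}$ is continuous in $c$. For large $m$, we have $2|g_c-\ell_c|/\log b\le1/20$ on $[0,t_+]$. By Step 2, $2(g_{c,k}-g_{c,k-1})/\log b$ is then within $2/5$ of $d_k-d_{k-1}=1-c_k$. It is positive when $c_k=1/2$ and negative when $c_k=2$.

The Poincaré–Miranda theorem gives $c=c^{(m)}$ for which all $g_{c,k}$ equal a common value $g_*$. Thus $g_*$ is the minimum of $g_c$ on $[0,t_+]$, and it is attained at points $t_k$ with $Nt_k\in I_k$ for every $k$. We use this distribution at sample size $m$. By (11),
$$
m^{1/2}\{\hat\ell(t)-g_*\}=m^{1/2}\{g_c(t)-g_*\}-\gamma\sigma_c(t)\{T(t)-z-1\}+V_m(t)+o_p(1).
$$
On $\mathcal E_m$, the right side is positive whenever $t\le t_+$ and $T(t)\le z$. It is negative at $t_k$ whenever $T(t_k)>z+2$. Consequently,
$$
\mathcal E_m\cap\{\max_kT(t_k)>z+2\}\subset\{T>z\}.\tag{12}
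$$

*Step 5: nearly independent statistics.* The correlation of $\psi_s$ and $\psi_t$ is the cosine of the angle between the vectors $\varphi(s)$ and $\varphi(t)$, where
$$
\varphi_0(t)=\frac{b^{-K/4}t^{1/2}}{1+t},\qquad\varphi_j(t)=\frac{(c_jNtb^{-j})^{1/2}}{1+Ntb^{-j}}\quad(j=1,\dots,K).
$$
For $k\ge1$ and $Nt\in I_k$, we have
$$
\varphi_0(t)\le b^{-K/4},\qquad\varphi_j(t)\le2^{1/2}b^{1/4-|j-k|/2}\ \ (j\ge1),\qquad\varphi_k(t)\ge8^{-1/2}b^{-1/4}.
$$
For $k,l\ge1$, the correlation at $t_k,t_l$ is therefore at most $(1+|k-l|)b^{-|k-l|/2}$ times a constant depending only on $b$. It is at most $\epsilon$ once $|k-l|\ge l_0$, where $l_0$ does not depend on $K$.

Pass to a subsequence along which $c^{(m)}$ and all $t_k$ converge. Keep the $K'=\lfloor K/l_0\rfloor$ indices $l_0,2l_0,\dots$. By (12), Lemma 1(c) and Slepian's inequality,
$$
\limsup_m\ \sup_P\ pr(T>z)\ge pr\Big\{\epsilon^{1/2}\xi_0+(1-\epsilon)^{1/2}\max_{1\le k\le K'}\xi_k>z+2\Big\}-\frac\epsilon2,
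$$
where the $\xi_k$ are independent standard normal variables. As $n\to\infty$, we have $\log K'/\log\log n\to1$, and $\max_k\xi_k/(2\log K')^{1/2}\to1$ in probability. Since $(1-\epsilon)^{1/2}>1-\epsilon$, the probability on the right tends to one. ∎

#### B.4 Proof of Theorem 3

*Proof.* Consider any sequence in a regular family. Let $\rho_m$ be the deterministic number obtained by replacing $\hat\ell$ with $\ell_m$ in (2). Take $\bar t$ from Lemma 1(a), and put $\bar\rho=\bar t/(1+\bar t)$.

The functions $R_m$ and $\hat R$ are nonincreasing in $t$, and $\log(1+Mt)\le nt$. So each criterion exceeds its value at zero by at most 1 when $\rho\le1/(n+1)$. By Lemma 1(a), each normalized weight assigns mass at most $(n+1)e^{-\kappa_m}$ to $(\bar\rho,1)$, with probability tending to one.

On $[0,\bar\rho]$, Lemma 1(b) shows that the ratio of the two unnormalized weights is uniformly $\exp\{O_p(\kappa_mm^{-1/2})\}=1+o_p(1)$. Hence $\tilde\rho-\rho_m=o_p(1)$ and $\limsup_m\rho_m\le\bar\rho<1$.

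Every subsequence thus has a further subsequence along which Lemma 1(c) applies and $\tilde t$ converges in probability to a finite constant $t_\infty$. Along it, $T(\tilde t)$ converges in distribution to $Z(t_\infty)$, which is standard normal. This proves (a).

For (b), let $t_*$ be the unique minimizer of $\ell$. Since $\ell$ is continuous and $\kappa_m\to\infty$, the population weight concentrates at $t_*/(1+t_*)$. Both $\tilde t$ and $\hat t$ therefore converge in probability to $t_*$, and Lemma 1(b) gives both conclusions. ∎

## References

Berk, R., Brown, L., Buja, A., Zhang, K., and Zhao, L. (2013). Valid post-selection inference. *Annals of Statistics*, 41:802–837.

Bhatia, R. and Parthasarathy, K. R. (2000). Positive definite functions and operator inequalities. *Bulletin of the London Mathematical Society*, 32:214–228.

Breusch, T. S. (1987). Maximum likelihood estimation of random effects models. *Journal of Econometrics*, 36:383–389.

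Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *Journal of Econometrics*, 115:293–346.

Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika*, 64:247–254.

Ekvall, K. O. and Bottai, M. (2025). Uniform inference in linear mixed models. arXiv:2507.19633.

Gao, M. and Ding, P. (2026). Misspecified regressions with mixed regressors: robust inference and causal interpretation. arXiv:2607.09536.

Gradshteyn, I. S. and Ryzhik, I. M. (2007). *Table of Integrals, Series, and Products*, 7th edition. Academic Press.

Gross, E., Drton, M., and Petrović, S. (2012). Maximum likelihood degree of variance component models. *Electronic Journal of Statistics*, 6:993–1016.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, volume II, 807–810.

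Henn, L. and Hodges, J. S. (2014). Multiple local maxima in restricted likelihoods and posterior distributions for mixed linear models. *International Statistical Review*, 82:90–105.

Lee, K. M., Harhay, M. O., and Li, F. (2026). Include an interaction: simple and robust causal inference in cluster randomized trials with informative cluster sizes. arXiv:2608.28943.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory*, 21:21–59.

Maddala, G. S. (1971). The use of variance components models in pooling cross section and time series data. *Econometrica*, 39:341–358.

Miranda, C. (1940). Un'osservazione su un teorema di Brouwer. *Bollettino dell'Unione Matematica Italiana*, 3:5–7.

Mundlak, Y. (1978). On the pooling of time series and cross section data. *Econometrica*, 46:69–85.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41:463–501.

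Su, F. and Ding, P. (2021). Model-assisted analyses of cluster-randomized experiments. *Journal of the Royal Statistical Society, Series B*, 83:994–1015.

Wang, B., Harhay, M. O., Tong, J., Small, D. S., Morris, T. P., and Li, F. (2021). On the mixed-model analysis of covariance in cluster-randomized trials. arXiv:2112.00832.

Wang, B., Park, C., Small, D. S., and Li, F. (2024). Model-robust and efficient covariate adjustment for cluster-randomized experiments. *Journal of the American Statistical Association*, 119:2959–2971. arXiv:2210.07324.
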